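# HOW THE CONVERGENCE RATE OF THE NORMALIZED LMS ALGORITHM CAN DEPEND ON ITS GAIN

Claude

*Autonomous unpublished manuscript*

**Abstract**

The almost sure convergence rate of the homogeneous normalized LMS algorithm, with $N\ge2$ taps and ergodic input, is studied as a function of the gain $\mu\in(0,2)$. The set of possible rate curves is determined up to $L^1$ closure. It consists of the Green potentials, in the variable $\mu/(2-\mu)$, that lie below the limit $N^{-1}\log(1/|1-\mu|)$. Periodic inputs to the delay line suffice to approximate them all. The best rate that can be held over a band of gains, given an upper bound on the least eigenvalue of the normalized input covariance, is then found exactly. Finally, an ergodic input is constructed which attains the limit on a dense set of gains and is far slower at most gains.

## I. Introduction

The gain of an adaptive filter is left to the user, who chooses it largely to obtain fast convergence. We ask how the speed of convergence can vary with the gain when the input is held fixed.

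Let a scalar sequence $\{x_k\}$ feed a delay line with $N\ge2$ taps, giving regressors $\mathbf x_k=(x_k,\dots,x_{k-N+1})^\top$. When the normalized LMS algorithm of Nagumo and Noda [2] identifies an exact moving-average model, its parameter error obeys

$$\mathbf v_{k+1}=(I-\mu P_k)\mathbf v_k,\qquad P_k=\frac{\mathbf x_k\mathbf x_k^\top}{\|\mathbf x_k\|^2},\qquad 0<\mu<2. \tag{1}$$

Bitmead and Anderson [1] proved that (1) converges exponentially, with probability one, for full rank ergodic inputs. They enclosed the error between two exponentials and noted that their guaranteed rate rises and then falls with $\mu$. They proposed choosing $\mu$ by optimization, perhaps through a rule based on the input spectrum. Their bounds leave open the shape of the curve to be optimized. **Which functions of $\mu$ occur as the convergence rate of (1)?**

Slock [3] and Al-Naffouri, Moinuddin and Ali [4] calculate mean square behaviour under models with independent regressors. Moustakides [5] studies small-gain rates for dependent data, and Huang, Kontoyiannis and Meyn [6] give a spectral analysis for Markov data.

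For periodic inputs, (1) is the relaxed Kaczmarz method, a form of successive over-relaxation. In that setting Young's formula gives the whole curve for consistently ordered systems, and Kahan's determinant argument gives a speed limit [7]. Perfect sequences [8] attain this limit. Hansen and Hochstenbach [9] and Yu and Diakonikolas [10] give recent spectral analyses and worst-case bounds. These works concern particular inputs, small gains or bounds. We know of no earlier description of the family of all rate curves.

Several of our tools come from elsewhere. Subharmonicity of Lyapunov exponents is due to Herman [11] and to Craig and Simon [12]. We use the classical completion and factorization of paraunitary matrices [13]. Our last example rests on the Mañé–Bochi idea of exchanging fast and slow directions by rare perturbations [14]. A discontinuous exponent for Schrödinger operators appears in [15].

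Section II answers the question up to closure. Section III examines the consequences for choosing $\mu$, and Section IV concludes. Proofs are in the Appendix.

By an *input* we mean a stationary ergodic real sequence with $\mathbf x_k\neq0$ almost surely. Periodic sequences with uniformly random phase are included. We put

$$\lambda=\lambda_{\min}(EP_1)$$

and say that the input has *full rank* if $\lambda>0$. Three coordinates are used for the gain:

$$\mu\in(0,2),\qquad z=1-\mu\in(-1,1),\qquad m=\frac{\mu}{2-\mu}=\frac{1-z}{1+z}\in(0,\infty).$$

With $\Phi_n=(I-\mu P_n)\cdots(I-\mu P_1)$, the *rate* is

$$R(m)=-\lim_{n\to\infty}\frac1n\log\|\Phi_n\|=\lim_{n\to\infty}R_n(m),\qquad R_n=-\frac1nE\log\|\Phi_n\|. \tag{2}$$

For each gain the first limit exists almost surely in $[0,\infty]$ and equals the second [16]. It measures the decay of the worst initial error.

## II. Main Result

Define

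$$G(m,s)=\log\left|\frac{m+s}{m-s}\right|,\qquad S(m)=\frac1NG(m,1)=\frac1N\log\frac1{|1-\mu|}.$$

The kernel $G$ is the Green function of the right half-plane, restricted to the positive axis. It is also the kernel of Bode's gain–phase relation. For a positive measure $\nu$ on $(0,\infty)$ write $G\nu(m)=\int G(m,s)\,d\nu(s)$, and let

$$\mathcal C_N=\{G\nu:\ G\nu\le S\text{ on }(0,\infty)\}.$$

**Theorem 1.** *For every input there is a positive measure $\nu$ such that*

$$R=G\nu\le S\ \text{ on }(0,\infty),\qquad \int\frac{d\nu(s)}s=\lambda. \tag{3}$$

If $\lambda>0$, then $\nu\ne0$ and $R>0$ at every gain, which recovers the exponential convergence of [1].

Theorem 1 makes no use of the delay line, and holds for any ergodic sequence of nonzero vectors. A delay line supplies just one new number at each step, so one might expect it to impose further restrictions. Our main result shows that, up to closure, it imposes none.

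**Theorem 2.** *Let $N\ge2$ and $G\nu\in\mathcal C_N$. There are full rank periodic inputs whose rates $R^{(j)}$ and eigenvalues $\lambda^{(j)}$ satisfy*

$$R^{(j)}(m)\to G\nu(m)\ \text{ for every }m\ne1,\qquad \lambda^{(j)}\to\int\frac{d\nu(s)}s .$$

*On any compact set where $G\nu$ is finite and continuous, $R^{(j)}\ge G\nu-o(1)$ uniformly. If the set omits $m=1$, the convergence on it is uniform.*

**Corollary 1.** *The closure in $L^1(dm/m)$ of the set of rate curves of $N$-tap inputs is exactly $\mathcal C_N$.*

The proof of Theorem 2 builds a period from two parts. A rapidly growing run of samples contracts the error at the first tap alone. A sparse run then applies arbitrary relaxed projections in the plane of the first and last taps, while contracting the taps between them. Together they place a prescribed polynomial in the trace of the period matrix, and they contract the middle taps at exactly the limiting rate $S$.

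## III. Implications for the Choice of Gain

**(a) Finitely many gains.** Rates at different gains can be prescribed independently.

**Corollary 2.** *Let $m_1,\dots,m_l$ be distinct gains other than $1$, and let $0\le c_i\le S(m_i)$. There is a sequence of full rank periodic inputs along which $\lambda\to0$, $R(m_i)\to c_i$ for each $i$, and $R(m)\to0$ for every other $m\ne1$.*

Thus the true rate can have any number of peaks. An almost singular input can also be almost as fast as a perfect sequence at a selected gain.

**(b) A band of gains.** A peak is of practical use only if it survives some mistuning. Let

$$K(k)=\int_0^1\frac{dt}{\sqrt{(1-t^2)(1-k^2t^2)}}$$

be the complete elliptic integral of the first kind.

**Theorem 3.** *Let $0<a<b$ and $\ell>0$. Then*

$$\sup_{\text{inputs with }\lambda\le\ell}\ \ \inf_{a\le m\le b}R(m)=\min\{\,2\ell a\,K(a/b),\ S(a),\ S(b)\,\}. \tag{4}$$

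*The supremum is approached by full rank periodic inputs.*

The expression $2\lambda m$ agrees to first order with the usual small-gain estimate $\lambda\mu$. By (4), a rate held throughout $[a,b]$ can exceed $2\lambda a$ by at most the factor $K(a/b)$. This factor is about $2.28$ when $a/b=0.9$ and $3.36$ when $a/b=0.99$. Since $K(k)=\frac12\log\frac8{1-k}+o(1)$ as $k\to1$, a tenfold improvement needs a band of relative width below $2\times10^{-8}$.

**(c) Optimizing for a single input.** Infinitely many narrow peaks can occur together.

**Theorem 4.** *For every $N\ge2$ and $0<\varepsilon<1$ there is a bounded full rank input with $\lambda<\varepsilon$ such that*

1. *$R=S$ on a dense $G_\delta$ set of gains;*
2. *$R\le\varepsilon S$ outside a set of gains $\mu$ of Lebesgue measure less than $\varepsilon$.*

For this input, $R$ is discontinuous wherever $R<S$. Every interval contains gains at which no input converges faster, yet most gains are slow. Ergodicity and full rank therefore do not make pointwise optimization of the rate a robust procedure. Some tolerance, as in (b), has to be built into the criterion.

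**(d) The input spectrum.** If periodicity is dropped, the inputs of Theorem 2 can be given spectral densities whose ratio of maximum to minimum is arbitrarily close to one. This is shown in part (iii) of the Appendix. A nearly flat spectrum is thus compatible with every shape in $\mathcal C_N$, and a rule based on the spectrum needs further assumptions on the input.

## IV. Conclusion

Up to closure, the rate curve of the normalized LMS algorithm is subject to just two conditions: it is a Green potential, and it lies below the determinant limit. The least eigenvalue of the normalized covariance is a moment of the representing measure. These facts give the exact trade-off (4) between speed and tolerance in the gain.

We have not determined which members of $\mathcal C_N$ are attained exactly. Our approximations are not two-sided at $\mu=1$, and they use inputs of very large dynamic range. It remains to find the corresponding classes for Gaussian inputs and for a fixed finite alphabet.

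## V. Appendix – Proofs

Write $\rho$ for spectral radius and $e_1,\dots,e_N$ for the coordinate vectors. For $\xi\neq0$ put

$$A(\xi)=I-(1-z)\,\xi\xi^\top/\|\xi\|^2 .$$

We also allow $m$ in the half-plane $\mathbb H=\{\operatorname{Re}m>0\}$, which corresponds to $|z|<1$. The functions $G(\cdot,s)$ and $S$ extend to $\mathbb H$ by the same formulas.

### (i) Proof of Theorem 1

For $y>0$ let

$$k_y(m)=\frac{2ym}{\pi(m^2+y^2)^2},\qquad J_y(u)=\int_0^\infty u(m)k_y(m)\,dm .$$

The odd function $G(\cdot,s)$ on the real line has harmonic extension $\log|(\zeta+s)/(\zeta-s)|$ to the upper half-plane. Differentiating its Poisson integral in the real direction at $\zeta=iy$ gives $J_y(G(\cdot,s))=s/(s^2+y^2)$. Hence

$$J_y(G\nu)=\int\frac{s\,d\nu(s)}{s^2+y^2},\qquad J(G\nu):=\sup_{y>0}J_y(G\nu)=\lim_{y\downarrow0}J_y(G\nu)=\int\frac{d\nu(s)}s. \tag{5}$$

Also $\int_0^\infty G(m,s)\,dm/m=\pi^2/2$ for every $s$. So $G\nu\le S$ forces the total mass of $\nu$ to be at most $1/N$.

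**Lemma 1.** *Let $u$ be superharmonic in $\mathbb H$, with $0\le u\le S$. Then its restriction to $(0,\infty)$ belongs to $\mathcal C_N$. If $u(m)/(2m)$ has a limit as $m\downarrow0$, that limit is $J(u)$.*

*Proof.* Since $S$ tends to zero at the boundary of $\mathbb H$, including infinity, the greatest harmonic minorant of $u$ is zero. The Riesz decomposition theorem [17] gives a positive measure $\sigma$ on $\mathbb H$ with

$$u(m)=\int\log\left|\frac{m+\bar w}{m-w}\right|d\sigma(w).$$

For real $m>0$ the integrand is $\log|(m+w)/(m-w)|$. In each open quadrant of $\mathbb H$, this is the real part of a holomorphic function of $w$ with bounded imaginary part. It is therefore the Poisson integral of its boundary values, which vanish on the imaginary axis.

The integrand thus equals $G\omega_w(m)$, where $\omega_w$ is the harmonic measure of the quadrant at $w$, restricted to the positive axis. Put $\omega_w=\delta_w$ for real $w$. Then $u=G\nu$ with $\nu=\int\omega_w\,d\sigma(w)$.

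For the last assertion, $2mk_y(m)$ is a probability density which concentrates at zero as $y\downarrow0$. The contribution of $m\ge\delta$ to $J_y(u)$ is $O(y)$ for each fixed $\delta>0$, because $u\le S$. ∇∇∇

For $|z|<1$, each factor of $\Phi_n$ has norm one and determinant $z$. Thus

$$|z|^{n/N}\le\|\Phi_n\|\le1,\qquad\text{so}\qquad 0\le R_n\le S.$$

The logarithm of the norm of a matrix polynomial is subharmonic. By Fatou's lemma and Fubini's theorem, $R_n$ is superharmonic in $\mathbb H$. Stationarity and submultiplicativity give $R_{2n}\ge R_n$. So $R$ is the increasing limit of the $R_{2^j}$, and is superharmonic with $0\le R\le S$. Lemma 1 gives $R=G\nu\in\mathcal C_N$.

For fixed $n$ we have $\Phi_n=I-\mu\sum_{k\le n}P_k+O(\mu^2)$, uniformly in the sample path. As $m\downarrow0$, therefore,

$$\frac{R_n(m)}{2m}\to\lambda_n:=E\lambda_{\min}\Big(\frac1n\sum_{k\le n}P_k\Big),$$

and $J(R_n)=\lambda_n$ by Lemma 1. Concavity gives $\lambda_n\le\lambda$, and the ergodic theorem gives $\lambda_n\to\lambda$. By monotone convergence,

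$$\int\frac{d\nu(s)}s=\sup_y\sup_jJ_y(R_{2^j})=\sup_j\lambda_{2^j}=\lambda .$$

This proves (3). ∇∇∇

### (ii) Synthesis on the delay line

A *burst* is a finite real word $W$ which starts with a nonzero sample, ends with $N-1$ zeros, and has no $N$ consecutive zeros. Write $|W|$ for its length. Feeding $W$ to an empty delay line produces $|W|$ nonzero regressors, the first $N$ of which are linearly independent. Let $\Phi_W(z)$ be the corresponding product of matrices $A(\mathbf x_k)$.

Rescaling a burst does not change $\Phi_W$. A concatenation of bursts is a burst, and its matrix is the product of the individual matrices. Periodic repetition of $W$ is a full rank input, with

$$R=-\frac1{|W|}\log\rho(\Phi_W),\qquad EP_1=\frac1{|W|}\,\frac{d\Phi_W}{dz}(1). \tag{6}$$

**Lemma 2.** *Let $p$ be a real polynomial of degree at most $n$, with $p(1)=1$ and $|p|\le1$ on the unit circle. There is a matrix polynomial $M$, a coefficientwise limit of matrices $\Phi_W$ with $|W|=N(n+1)$, such that $M_{NN}=zp$ and*

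$$\tfrac13|z|\max(|p|,|z|^n)\le\rho(M)\le3|z|\max(|p|,|z|^n),\qquad |z|\le1. \tag{7}$$

*Proof.* By the Fejér–Riesz theorem there is a real polynomial $q$ of degree at most $n$ with $|p|^2+|q|^2=1$ on the circle. Put $\tilde p(z)=z^np(1/z)$, define $\tilde q$ likewise, and let

$$U=\begin{pmatrix}\tilde p&q\\-\tilde q&p\end{pmatrix}.$$

This real matrix polynomial is unitary on the circle, with $\det U=z^n$ and $U(1)=I$.

If $n\ge1$, choose a real vector $\xi_1\ne0$ with $U(0)\xi_1=0$. Then $UA(\xi_1)^{-1}$ is a polynomial with the same properties and determinant $z^{n-1}$. Repeating this, we reach a matrix of determinant one. Its inverse is polynomial both in $z$ and in $1/z$, so it is constant and equals $I$. Hence

$$U=A(\xi_n)\cdots A(\xi_1),\qquad \xi_i\in\mathbb R^2.$$

Since limits are allowed, we may perturb the $\xi_i$ so that both their coordinates are nonzero. Put $t_0=1$ and choose nonzero $t_1,\dots,t_n$ with $(t_i,t_{i-1})$ parallel to $\xi_i$. Writing $0^r$ for $r$ zeros, consider the burst

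$$W=(\delta^n,\dots,\delta,\ t_0,\ 0^{N-2},\ t_1,\ 0^{N-2},\ \dots,\ 0^{N-2},\ t_n,\ 0^{N-1}),$$

which has length $N(n+1)$. As $\delta\to0$, its regressor directions converge to the following, in order:

- $e_1$, repeated $n+1$ times;
- for each $i=1,\dots,n$, the directions $e_2,\dots,e_{N-1}$ and then $t_ie_1+t_{i-1}e_N$;
- $e_2,\dots,e_N$.

Let $\delta\to0$ and then remove the perturbation. The limit $M$ is $z^{n+1}I$ on the middle $N-2$ coordinates. On coordinates $1$ and $N$ it is

$$\operatorname{diag}(1,z)\,U\,\operatorname{diag}(z^{n+1},1).$$

In particular $M_{NN}=zp$. The eigenvalues of this block are $z$ times the roots of

$$\Lambda^2-(p+z^n\tilde p)\Lambda+z^{2n}=0.$$

Let $r$ be the larger modulus of the two roots. Then $r\ge|z|^n$, and the other root has modulus at most $|z|^n$. Since $|\tilde p|\le1$ in the disc, $\big|r-|p|\big|\le2|z|^n$. As $\rho(M)=|z|r$, (7) follows. ∇∇∇

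### (iii) Proof of Theorem 2 and its consequences

*Step 1: approximation by Blaschke products.* For $s>0$ and $0<\theta<\pi/2$ put

$$b_s=\frac{m^2-2ms\cos\theta+s^2}{m^2+2ms\cos\theta+s^2},\qquad G_\theta(m,s)=-\tfrac12\log b_s .$$

For $m>0$, $G_\theta$ increases to $G$ as $\theta\downarrow0$. As a function of $z$, $b_s$ is a real Blaschke product of degree two. It is positive on $[-1,1]$ and equals one at $z=1$. At the point of the unit circle corresponding to $m=iy$ we have $|db_s/dz|=2\kappa_\theta(s,y)$, where

$$\kappa_\theta(s,y)=\frac{1+y^2}2\sum_\pm\frac{s\cos\theta}{s^2\cos^2\theta+(y\pm s\sin\theta)^2}.$$

This function is jointly continuous, including at $\theta=0$ and $y=\pm\infty$. Also $\kappa_\theta(s,0)\le1/s$. By (5) and $G\nu\le S$, for $y>0$,

$$\int\kappa_0(s,y)\,d\nu(s)=(1+y^2)J_y(G\nu)\le(1+y^2)J_y(S)=\frac1N .$$

For $j\ge2$ let $\nu_j$ be $(1-1/j)\nu$ restricted to $[1/j,j]$. Choose $\theta_j\downarrow0$ so that $\sup_y\int\kappa_{\theta_j}\,d\nu_j<1/N$. The continuous functions

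$$f_j(m)=\int G_{\theta_j}(m,s)\,d\nu_j(s)$$

increase pointwise to $G\nu$.

Fix $j$ and take $\theta=\theta_j$. Approximate $\nu_j$ weakly on $[1/j,j]$ by a finite sum $\frac2{Nd}\sum_i\delta_{s_i}$, where $d$ is a positive integer. Let $B(z)=\prod_ib_{s_i}$. On the unit circle, the modulus of the derivative of a Blaschke product is the sum of those of its factors. A sufficiently good approximation therefore gives

$$\max_{|z|=1}|B'|<d,\qquad \frac{B'(1)}{Nd}<\int\frac{d\nu}s+\frac1{2j},\qquad \max_{1/j\le m\le j}\Big|-\frac{\log B}{Nd}-f_j\Big|<\frac1{2j}. \tag{8}$$

*Step 2: passage to polynomials.* By the first inequality in (8), there are $\tau>1$ and $0<\eta<1$ such that $B$ is analytic on $|z|\le\tau$ and $|B|\le\eta\tau^d$ on $|z|=\tau$.

Put $n=dk$, and let $T_k$ be the Taylor polynomial of $B^k$ at zero, through degree $n-1$. The $i$th Taylor coefficient of $B^k$ has modulus at most $\eta^k\tau^{n-i}$. Hence, with $C$ independent of $k$,

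$$|B^k-T_k|\le C\eta^k|z|^n\qquad(|z|\le1). \tag{9}$$

The first two derivatives of $B^k-T_k$ are $O(k^2\eta^k)$ on the same disc. For large $k$ define

$$p_k(z)=\frac{1+z}2\,\frac{T_k(z)}{T_k(1)}.$$

The function $g(t)=|T_k(e^{it})|^2/T_k(1)^2$ is even, and $g(0)=1$. Since $|B^k|=1$ on the circle and the first two derivatives of $B^k$ grow only polynomially in $k$, we have $g''\to0$ uniformly. For large $k$ and $|t|\le\pi$ it follows that

$$|p_k(e^{it})|^2=\cos^2(t/2)\,g(t)\le(1-t^2/\pi^2)(1+t^2/\pi^2)\le1 .$$

So Lemma 2 applies to $p_k$. Note also that $p_k'(1)=kB'(1)+O(1)$.

*Step 3: the inputs.* Let $M_k$ be the matrix given by Lemma 2, and put

$$E_j=\{m\in[1/j,j]:\ |m-1|\ge1/j\}.$$

By (7) and (9), on $1/j\le m\le j$, $\rho(M_k)$ lies between two positive constants, independent of $k$, times $|z|\max(B,|z|^d)^k$. Consequently, as $k\to\infty$,

$$-\frac{\log\rho(M_k)}{N(n+1)}\longrightarrow\min\Big\{-\frac{\log B}{Nd},\ S\Big\}$$

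uniformly on $E_j$. The corresponding lower bound holds uniformly on all of $[1/j,j]$, because $B$ is bounded away from zero there. Since $f_j\le S$, (8) shows that the limit is within $1/(2j)$ of $f_j$.

Choose $k\ge j$ large, and then choose a burst $W$ with $\Phi_W$ sufficiently close to $M_k$. The spectral radius is uniformly continuous on bounded sets of matrices. By (6), the periodic input obtained from $W$ satisfies

$$R^{(j)}\ge f_j-1/j\ \text{ on }[1/j,j],\qquad R^{(j)}\le f_j+1/j\ \text{ on }E_j .$$

We may also require $\lambda^{(j)}\le\int d\nu/s+1/j$. Indeed, $\lambda^{(j)}$ is at most the $(N,N)$ entry of $EP_1$. By (6), that entry can be made arbitrarily close to $(1+p_k'(1))/(N(n+1))$, which tends to $B'(1)/(Nd)$.

The assertions about $R^{(j)}$ now follow from $f_j\uparrow G\nu$ and Dini's theorem. For each $y>0$, Theorem 1 and dominated convergence give

$$\lambda^{(j)}\ge J_y(R^{(j)})\to J_y(G\nu).$$

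Letting $y\downarrow0$ shows that $\liminf\lambda^{(j)}\ge\int d\nu/s$. This completes the proof of Theorem 2. ∇∇∇

*Proof of Corollary 1.* Since $S\in L^1(dm/m)$, Theorems 1 and 2 show that the rate curves form a dense subset of $\mathcal C_N$. It remains to show that $\mathcal C_N$ is closed.

Suppose that $G\nu_i\in\mathcal C_N$ and $G\nu_i\to f$ in $L^1(dm/m)$. The masses are at most $1/N$, so a subsequence of the $\nu_i$ converges vaguely to some $\nu$. For continuous $\phi$ of compact support, $\int G(m,s)\phi(m)\,dm/m$ is continuous in $s$ and vanishes at $0$ and $\infty$. Testing against such $\phi$ gives $f=G\nu$ almost everywhere. Thus $G\nu\le S$ almost everywhere, and hence everywhere by lower semicontinuity. ∇∇∇

*Proof of Corollary 2.* For $\delta>0$ the function

$$u_\delta=\min\Big\{S,\ \sum_i\min\{c_i,\ \delta G(\cdot,m_i)\}\Big\}$$

is continuous and superharmonic in $\mathbb H$, so Lemma 1 applies. By (5), $J(u_\delta)\le\delta\sum_i1/m_i$. As $\delta\to0$, $u_\delta$ tends to $c_i$ at $m_i$ and to zero elsewhere. For each $j$, use Theorem 2 to approximate $u_{1/j}$ within $1/j$ on $E_j$, with $\lambda$ within $1/j$ of $J(u_{1/j})$. ∇∇∇

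*Proof of the assertion in III(d).* Follow each copy of $W$ by the burst $(H,0^{N-1})$, whose matrix is $zI$. Give all the bursts independent symmetric random signs, and randomize the phase. The result is an ergodic input.

The signs do not affect the $P_k$. The new rate is $(|W|R+NS)/(|W|+N)$, and $\lambda$ changes by $O(1/|W|)$. Since $|W|\to\infty$, the limits in Theorem 2 are unchanged. The spectral density is proportional to $H^2+|\sum_kW_ke^{ik\omega}|^2$, and $H$ may be taken arbitrarily large. ∇∇∇

### (iv) Proof of Theorem 3

The Schwarz–Christoffel integral

$$F(m)=\int_0^m\frac{dt}{\sqrt{(1-t^2/a^2)(1-t^2/b^2)}}$$

maps the first quadrant onto a rectangle of width $aK(a/b)$. It takes the positive imaginary axis to the left side and $[a,b]$ to the right side. Let $h=\operatorname{Re}F/(aK(a/b))$, extended to $\mathbb H$ by reflection in the real axis.

Then $h$ is continuous, $0\le h\le1$, and $h$ is harmonic off $[a,b]$. It equals one on $[a,b]$ and tends to zero at the boundary of $\mathbb H$, including infinity. In particular it is superharmonic. Moreover,

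$$\frac{h(m)}{2m}\to\frac1{2aK(a/b)}\qquad(m\downarrow0). \tag{10}$$

By the minimum principle, any nonnegative superharmonic function in $\mathbb H$ which is at least $c$ on $[a,b]$ dominates $ch$.

Given an input, put $c=\inf_{[a,b]}R$. Then $c\le\min\{S(a),S(b)\}$ and $R\ge ch$. Theorem 1, Lemma 1 and (10) give

$$\lambda=J(R)\ge J(ch)=\frac c{2aK(a/b)}.$$

This proves the upper bound in (4).

Conversely, let $c>0$ be smaller than the right side of (4). The function $S$ increases on $(0,1)$ and decreases on $(1,\infty)$. So $S\ge c$ on $[a,b]$, and hence $S\ge ch$ in $\mathbb H$. By Lemma 1, $ch\in\mathcal C_N$ and $J(ch)<\ell$. Theorem 2 supplies periodic inputs with $\inf_{[a,b]}R^{(j)}\ge c-o(1)$ and, for large $j$, with $\lambda^{(j)}<\ell$. ∇∇∇

### (v) Proof of Theorem 4

We first show that a burst of bounded length can nearly equalize the eigenvalue moduli of any invertible matrix.

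**Lemma 3.** *Fix a real $z$ with $0<|z|<1$. There is a number $L(z)$ with the following property. For every invertible real $N\times N$ matrix $X$, some burst $V$ with $|V|\le L(z)$ satisfies*

$$\rho(\Phi_VX)\le2\,|\det(\Phi_VX)|^{1/N}.$$

*Proof.* Let $\Gamma$ consist of the nonzero scalar multiples of limits of matrices $\Phi_V(z)$, taken along bursts of bounded length. It is a semigroup. Put $F_j=A(e_1)\cdots A(e_j)$, so that $F_N=zI$. As $\delta\to0$ we have the following limits.

| Burst | Range | Limit of $\Phi_V$ |
|---|---|---|
| $(\delta,0^{j-1},1,0^{N-1})$ | $1\le j<N$ | $zF_j$ |
| $(1,0^{N-j-1},\delta,0^{N-1})$ | $1\le j<N$ | $z^2F_j^{-1}$ |
| $(\delta\alpha,0^{j-2},\delta\beta,1,0^{N-1})$ | $2\le j\le N$, $\alpha\beta\ne0$ | $zA(\beta e_1+\alpha e_j)F_{j-1}$ |

The first two rows show that $\Gamma$ contains every $A(e_i)^{\pm1}$. The third then gives $A(\xi)\in\Gamma$ for every $\xi\ne0$ in a plane $\operatorname{span}(e_1,e_j)$. If $\xi^\perp$ is perpendicular to $\xi$ in that plane, then

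$$A(\xi)^{-1}=z^{-1}A(\xi^\perp)\prod_{i\ne1,j}A(e_i)\in\Gamma .$$

Let $Q$ be the set of products $A(\xi)A(\zeta)^{-1}$ with $\xi,\zeta$ in one such plane. It is a compact subset of $SL_N(\mathbb R)$, contains $I$, and is closed under inversion. Its elements are obtained with a common bound on burst length.

The elements belonging to a single plane generate a path connected subgroup of $SL_2(\mathbb R)$. By Yamabe's theorem [18], a path connected subgroup of a Lie group is a connected Lie subgroup. Its Lie algebra is invariant under conjugation by rotations, and the only such subalgebras are $0$, $\mathfrak{so}_2$ and $\mathfrak{sl}_2$. The subgroup contains $\operatorname{diag}(z,1/z)$, so it is all of $SL_2(\mathbb R)$.

These copies of $SL_2(\mathbb R)$ generate $SL_N(\mathbb R)$, which therefore equals $\bigcup_rQ^r$. By Baire's theorem some $Q^r$ has an interior point. By compactness, $SO(N)$ then lies in a single power of $Q$. So, up to a scalar, every rotation is a limit of matrices $\Phi_V$ with $|V|\le L(z)$, for a suitable $L(z)$.

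Now write $X=O_1\Sigma O_2^\top$ in singular value form. Choose a signed cyclic permutation matrix $\Pi$ such that $\Omega=O_2\Pi O_1^\top$ has determinant one. Then $\Omega X$ is similar to $\Pi\Sigma$, and $(\Pi\Sigma)^N=\pm(\det\Sigma)I$. Hence $\rho(\Omega X)=|\det(\Omega X)|^{1/N}$. The ratio $\rho/|\det|^{1/N}$ is continuous and unaffected by scalars, so the lemma follows. ∇∇∇

Let $\{z_j\}_{j\ge1}$ be dense in $(-1,1)\setminus\{0\}$, and let $\epsilon_j>0$ have sum less than one. Let $W_0$ consist of $n_0$ ones followed by $N-1$ zeros. We construct bursts $W_j$ inductively.

Given $W_{j-1}$, choose $k$ so large that

$$\max\{L(z_j),\log2\}\le\epsilon_jk|W_{j-1}| .$$

Apply Lemma 3 at $z_j$ to $X=\Phi_{W_{j-1}}^k$, and scale the resulting burst $V_j$ so that its samples are bounded by one. At $z_j$, the burst $Y$ made of $k$ copies of $W_{j-1}$ followed by $V_j$ satisfies

$$-|Y|^{-1}\log\rho(\Phi_Y)\ge S-\epsilon_j .$$

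Let $W_j$ consist of at least two copies of $Y$. By the spectral radius formula, we can take enough copies that

$$-\frac1{|W_j|}\log\|\Phi_{W_j}\|>S-2\epsilon_j \tag{11}$$

at $z_j$. By continuity, (11) holds on an open interval $I_j\ni z_j$ which omits zero.

Each $W_j$ is made of copies of $W_{j-1}$ and of spacers, and the spacers occupy a fraction at most $\epsilon_j$ of it. Cutting and stacking according to these words defines a rank-one transformation of a probability space, and rank-one transformations are ergodic [19]. Label the levels by their sample values. This gives a stationary ergodic sequence, bounded by one, whose paths are concatenations of bursts. Disjoint copies of $W_j$ occupy a fraction at least $1-\delta_j$ of almost every path, where $\delta_j=\sum_{i>j}\epsilon_i$.

The factors of $\Phi_n$ outside these copies have norm one. So (11) gives

$$R\ge(1-\delta_j)(S-2\epsilon_j)\quad\text{on }I_j .$$

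Since $R\le S$, we have $R=S$ on the dense $G_\delta$ set $\bigcap_i\bigcup_{j\ge i}I_j$. This is assertion 1.

The input has full rank, because $W_0$ occurs with positive frequency. All but two of the regressors in $W_0$ are orthogonal to $e_1-e_2$. Hence $\lambda\le2/n_0+\delta_0$, which can be made arbitrarily small. Finally, by (3) and (5),

$$\int_{\{R>\varepsilon S\}}S(m)k_1(m)\,dm\le\frac{J_1(R)}\varepsilon\le\frac\lambda\varepsilon .$$

The finite measure $d\mu$ is absolutely continuous with respect to $S(m)k_1(m)\,dm$. So assertion 2 holds once $\lambda$ is small enough. ∇∇∇
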